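# Attracting higher eigenvectors in preconditioned inverse iteration with adaptive inner solvers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neymeyr's geometric theory shows that preconditioned inverse iteration converges to some eigenpair, even if the preconditioner changes in every step. We ask when "some" can be improved to "almost surely the smallest". For a simple smallest eigenvalue and arbitrary switching among $K$ preconditioners, we determine the exact threshold for $K$. For a fixed even number of inner conjugate gradient steps, the threshold is the preconditioned condition number 2. Above it, we construct arbitrarily accurate solvers that reach the second eigenvalue from a Gaussian start with overwhelming probability. In these examples Gaussian perturbations do not help for an exponentially long time. For the five-point Laplacian and a constructed preconditioner, the probability of misconvergence tends to one under mesh refinement.

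## 1. Introduction

Consider a symmetric positive definite matrix $A\in\mathbf R^{N\times N}$ with distinct eigenvalues $\lambda_1<\dots<\lambda_n$, where $n\ge3$. Write $\lambda=\lambda(x)=(x,Ax)/(x,x)$. One step of preconditioned inverse iteration (PINVIT) reads

$$x'=x-B^{-1}(Ax-\lambda x).\tag{1.1}$$

All preconditioners $B$ are symmetric positive definite. For a given $\gamma<1$ we call $B$ *admissible* if

$$\|I-B^{-1}A\|_A\le\gamma .\tag{1.2}$$

The possible results of (1.1) fill the ball

$$\|x'-\lambda A^{-1}x\|_A\le\gamma\,\|x-\lambda A^{-1}x\|_A\tag{1.3}$$

around the result of exact inverse iteration [9]. Neymeyr [10] found the largest Rayleigh quotient $\lambda'=\lambda(x')$ compatible with (1.3). We use the short form of his estimate from [3, 4]: if $\lambda_i\le\lambda<\lambda_{i+1}$, then $\lambda'\le\lambda$ and

$$\frac{\lambda'-\lambda_i}{\lambda_{i+1}-\lambda'}\le\sigma_i^2\,\frac{\lambda-\lambda_i}{\lambda_{i+1}-\lambda},\qquad \sigma_i=\gamma+(1-\gamma)\frac{\lambda_i}{\lambda_{i+1}}.\tag{1.4}$$

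Hence the Rayleigh quotients $\lambda^{(j)}$ of the iterates tend to an eigenvalue. This holds for every solver of $Ay=\lambda x$ that has *quality* $\gamma$, by which we mean that (1.3) holds for all $x\ne0$.

The limit need not be $\lambda_1$. It is argued in [10, Section 1] that a higher limit is as improbable for PINVIT as for inverse iteration, and that rounding errors remove it in practice. We show how far this expectation extends within the class of iterations covered by (1.4).

A solver that may pick any point of the ball can simply delete a small component along the first eigenvector. The question is whether restricted solvers can achieve the same. We first allow finitely many preconditioners.

**Theorem 1.1.** *Let $\lambda_1$ be simple, let $\gamma\in\,]0,1[$, and put*

$$K^*(\gamma)=\frac{\gamma+(1-\gamma)\lambda_2/\lambda_1}{\gamma+(1-\gamma)\lambda_2/\lambda_3}.\tag{1.5}$$

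1. *If $K\le K^*$, then for any $K$ admissible preconditioners there is a null set of initial vectors outside of which every sequence of steps (1.1) with these preconditioners gives $\lambda^{(j)}\to\lambda_1$.*
2. *If $K>K^*$, then there are $K$ admissible preconditioners and a selection rule, depending only on the current iterate, such that $\lambda^{(j)}\to\lambda_2$ on a nonempty open set of initial vectors.*

Section 3.2 shows that an ordinary residual test for an inner iteration can act as such a rule.

Next we keep one preconditioner $B$ and let $\kappa$ be the ratio of the extreme eigenvalues of $B^{-1}A$. We denote by CG($k$) the iteration in which $x'$ results from $k$ preconditioned conjugate gradient steps for $Ay=\lambda x$, started at $y=x$.

**Theorem 1.2.**

1. *If $k\ge2$ and $\kappa\le2$, then CG($k$) gives $\lambda^{(j)}\to\lambda_1$ for almost every initial vector.*
2. *Let $k\ge2$ be even and $\lambda_1$ simple. Assume that at least $k$ eigenvalues, counted with multiplicity, exceed $\lambda_2$. Let $\gamma\in\,]0,1[$ and*
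$$\kappa_0>1+\Big(\frac{\lambda_2}{\lambda_2-\lambda_1}\Big)^{1/k}.\tag{1.6}$$
*Then there is a $B$ with $\kappa\le\kappa_0$ for which CG($k$) has quality $\gamma$, but $\lambda^{(j)}\to\lambda_2$ on a nonempty open set of initial vectors.*

The right side of (1.6) tends to 2 as $\lambda_2/\lambda_1\to\infty$. So the constant 2 is sharp for every even $k$, and neither a large gap nor a small $\gamma$ protects the iteration. Random starts and random perturbations do not protect it either.

**Theorem 1.3.** *Let $k\ge2$ be even, let $R\ge2$, and let $A=\operatorname{diag}(1,\,R\,I_{km},\,\frac54R\,I_{km})$, so that $N=2km+1$. Given $\gamma$ and $\kappa_0$ as above, the preconditioner in Theorem 1.2(2) can be chosen with the following properties, where $C$ does not depend on $m$.*

1. *From a standard Gaussian initial vector, $\lambda^{(j)}\to\lambda_2$ with probability at least $1-Ce^{-N/C}$.*
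2. *Suppose that in addition $\varepsilon_jg_j$ is added after step $j$. Here $g_j$ is a fresh standard Gaussian vector and $\varepsilon_j\ge0$ is any measurable function of the earlier iterates. Then $\lambda^{(j)}>\lambda_2$ for all $j\le j_0$ with probability at least $1-C(j_0+1)e^{-N/C}$.*

To illustrate the results, take the model problem of [10], the five-point Dirichlet Laplacian $L_h$ on $[0,\pi]^2$. Its eigenvalues are

$$\nu_{pq}=\frac4{h^2}\Big(\sin^2\frac{ph}2+\sin^2\frac{qh}2\Big),\qquad 1\le p,q<\frac\pi h.\tag{1.7}$$

As $h\to0$ the first distinct values tend to $2,5,8,10,13$, and $K^*\to4(5-3\gamma)/(5+3\gamma)$. On fine meshes any two admissible preconditioners are therefore safe if $\gamma<5/9$, whereas two can produce misconvergence if $\gamma>5/9$. For conjugate gradients, failure can be the typical outcome.

**Theorem 1.4.** *Let $A=L_h$ and let $k\ge2$ be even. For small $h$ there are preconditioners $B_h$ with $\kappa<2+\frac2{3k}$ for which CG($k$) has quality $(3k)^{1-k}$ and, from a standard Gaussian initial vector,*

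$$\operatorname{Prob}\big(\lambda^{(j)}\to\lambda_2\big)\to1\qquad(h\to0).$$

Plain PINVIT with the same $B_h$, suitably scaled, finds $\lambda_1$ almost surely, because $K^*>1$. The preconditioners in these theorems are constructed for the purpose. However, an open set of misconvergence also occurs for the standard pair $A=L_h+10I$, $B=L_h$ with $k=2$ and small $h$; see Section 4.5.

Earlier work points mainly in the positive direction. Alimisis, Kressner, Shao and Vandereycken [1] prove convergence to $\lambda_1$ for a variant of PINVIT with a fixed preconditioner, under an angle condition on the initial vector. Almost sure avoidance of saddle points is known for sufficiently regular iterations [5, 6] and for certain sequences of maps fixed in advance [7]. The case $K=1$ belongs to that theory, and we borrow its passage from local to global null sets. As explained in [6], those arguments do not cover arbitrary selection rules that depend on the iterate. They also do not directly cover CG($k$), which in general is not differentiable at the eigenvectors.

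The counting and quantization ideas behind Theorem 1.1 come from the data rate theorems of control theory [8]. The Jacobian of a conjugate gradient iterate, used in Lemma 4.1, was computed in [2]. The examples for CG($k$) exploit the familiar fact that a polynomial preconditioner can turn negative outside the interval to which it is fitted.

Section 2 describes the geometry near a higher eigenvector. Section 3 treats finitely many preconditioners, and Section 4 treats conjugate gradients.

## 2. The geometry near a higher eigenvector

We use the $c$-basis of [9]. Write $A=X\Lambda X^T$ with orthogonal $X$ and $\Lambda=\operatorname{diag}(\nu_1,\dots,\nu_N)$, where $\nu_1\le\dots\le\nu_N$, and put $x=X\Lambda^{-1/2}c$. Then $|c|=\|x\|_A$, where $|\cdot|$ is the Euclidean norm. Define

$$\lambda(c)=\frac{(c,c)}{(c,\Lambda^{-1}c)},\qquad D(\lambda)=I-\lambda\Lambda^{-1},\qquad r(c)=D(\lambda(c))\,c .$$

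We have $(c,r(c))=0$. At an eigenvector for $\lambda_i$, the Jacobian $\partial r$ equals $D(\lambda_i)$.

The operator $B^{-1}A$ becomes a symmetric positive definite matrix $T$, and every such $T$ occurs. Step (1.1) becomes $c'=c-Tr(c)$, and (1.2) becomes $\|I-T\|\le\gamma$. We write $e_l$ for the unit vectors and $c_G$ for the part of $c$ with indices in $G$.

Let $\lambda_1$ be simple and let $\nu_l\ge\lambda_3$ on $G$. Then

$$(c,D(\lambda_2)c)\ge(1-\lambda_2/\lambda_3)|c_G|^2-(\lambda_2/\lambda_1-1)c_1^2 .\tag{2.1}$$

Thus $\lambda(c)>\lambda_2$ whenever $|c_1|/|c_G|$ is small enough.

### 2.1. Convergence of the vectors and null sets

Let $D\le I$ be symmetric, and let $T$ be any matrix, not necessarily symmetric, with $\|I-T\|\le\gamma$. Then $\xi'=\xi-TD\xi$ satisfies

$$(\xi',D\xi')\le(\xi,D\xi)-(1-\gamma^2)|D\xi|^2 .\tag{2.2}$$

Indeed, with $y=D\xi$, the change of the quadratic form is $-2(y,Ty)+(Ty,DTy)\le|y-Ty|^2-|y|^2$.

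**Lemma 2.1.** *Suppose that all steps satisfy (1.3) and that $\lambda^{(0)}<\lambda_n$. Then there are an index $i<n$ and an eigenvector $v\neq0$ for $\lambda_i$ with $|c^{(j)}-v|=O(\sigma_i^j)$.*

*Proof.* No iterate vanishes, because $|c-r|>|r|$. The nonincreasing sequence $\lambda^{(j)}$ eventually stays in one interval $[\lambda_i,\lambda_{i+1}[$. By (1.4), $\lambda^{(j)}-\lambda_i=O(\sigma_i^{2j})$.

Inequality (2.2) with $\xi=c$ and $D=D(\lambda)$ gives $(1-\gamma^2)|r|^2\le(\lambda/\lambda'-1)|c'|^2$. Since $|c'-c|\le2|r|$, we obtain

$$|c^{(j+1)}-c^{(j)}|=O(\sigma_i^j)\,|c^{(j+1)}|.$$

These relative changes are summable. So $|c^{(j)}|$ has a positive finite limit, and $c^{(j)}$ converges at the stated rate to a vector $v$ with $r(v)=0$. □

The excluded vectors, those with $\lambda^{(0)}=\lambda_n$, form a null set.

**Lemma 2.2.** *Suppose that, outside a proper algebraic subset, a map $F$ is rational and $\partial F(c)=I-T_c\,\partial r(c)$ with $\|I-T_c\|\le\gamma<1$. Then preimages of null sets under $F$ are null sets.*

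*Proof.* Let $D=D(\lambda_n)\le0$ and $\|I-T\|\le\gamma$. If $(I-TD)\xi=0$, then (2.2) gives $D\xi=0$, and hence $\xi=0$. The set of these matrices $T$ is compact. Therefore $\partial F$ is invertible, where it is defined, near an eigenvector for $\lambda_n$. So the rational function $\det\partial F$ is not identically zero, and $F$ is a local diffeomorphism outside a null set. □

### 2.2. An invariant cone

Fix $i\ge2$ and put

$$D=D(\lambda_i),\qquad Q(\xi)=-(\xi,D\xi),\qquad d=\lambda_i/\lambda_{i-1}-1 .$$

Let $V$ be the span of the $e_l$ with $\nu_l<\lambda_i$, and let $u=\dim V$. Then $Q(\xi)\ge d|\xi|^2$ on $V$, and $Q(\xi)\le|D\xi|^2/d$ everywhere. Thus (2.2) yields

$$Q((I-TD)\xi)\ge\big(1+(1-\gamma^2)d\big)Q(\xi).\tag{2.3}$$

**Lemma 2.3.** *For $\gamma<1$ and $\eta\in\,]0,1[$ there are $\alpha\in\,]0,d]$ and $\epsilon>0$ such that the cone $\mathcal C=\{\xi;\ Q(\xi)\ge\alpha|\xi|^2\}\supset V$ has the following property. If $\xi\in\mathcal C$, $\|I-T\|\le\gamma$ and $\|\tilde D-D\|\le\epsilon$, then*

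$$\tilde\xi=(I-T\tilde D)\xi\in\mathcal C\quad\text{and}\quad Q(\tilde\xi)\ge(1-\eta)\,Q((I-TD)\xi).$$

*Neither $T$ nor $\tilde D$ needs to be symmetric.*

*Proof.* Let $\xi'=(I-TD)\xi$. On $\mathcal C$ we have $\alpha d|\xi|^2\le|D\xi|^2$. Since $\|T\|\le2$, for small $\alpha$

$$\alpha(|\xi'|^2-|\xi|^2)\le\big(4\sqrt{\alpha/d}+4\alpha\big)|D\xi|^2\le\tfrac12(1-\gamma^2)|D\xi|^2 .$$

Together with (2.2) this gives $Q(\xi')-\alpha|\xi'|^2\ge\frac12(1-\gamma^2)\alpha d\,|\xi|^2$. Replacing $\xi'$ by $\tilde\xi$ changes $Q$ and the squared norm by $O(\epsilon)|\xi|^2$, uniformly in $T$. Both assertions follow for small $\epsilon$. □

### 2.3. Growth of volumes

For an $N\times u$ matrix $W$ let $Q[W]=-W^TDW$.

**Lemma 2.4.** *Let $T$ be symmetric with $\|I-T\|\le\gamma$, and let $\mu$ be the largest eigenvalue of $J=I-TD$.*

(a) *We have $\mu\ge\gamma+(1-\gamma)\lambda_i/\lambda_1$. Equality implies $Te_1=(1-\gamma)e_1$.*

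(b) *If $Q[W]$ is positive definite, then so is $Q[JW]$, and $\det Q[JW]\ge\mu^2\det Q[W]$.*

*Proof.* We have $\mu=1+\max_{z\ne0} Q(z)/(z,T^{-1}z)$. Taking $z=e_1$ and using $T^{-1}\le(1-\gamma)^{-1}I$ proves (a).

For (b), choose a $T^{-1}$-orthonormal basis with $Dz_l=\delta_lT^{-1}z_l$. Exactly $u$ of the $\delta_l$ are negative, all are below 2, and $Jz_l=(1-\delta_l)z_l$. Express $W$ in this basis and scale row $l$ by $|\delta_l|^{1/2}$. Collecting the rows with negative and with nonnegative $\delta_l$ gives

$$Q[W]=W_-^TW_--W_+^TW_+,\qquad Q[JW]=W_-^TM_-^2W_--W_+^TM_+^2W_+ .$$

Here $M_\pm$ are diagonal, with $M_-\ge I$, $\det M_-\ge\mu$ and $M_+^2\le I$. The square matrix $W_-$ is invertible, and $Y=W_+W_-^{-1}$ has norm below 1. So $M_-^2-Y^TM_+^2Y\ge M_-^2-Y^TY>0$. The assertion follows from

$$\det(M_-^2-Y^TY)=\det M_-^2\,\det(I-YM_-^{-2}Y^T)\ge\mu^2\det(I-Y^TY).\qquad\square$$

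## 3. Finitely many preconditioners

### 3.1. The threshold theorem

*Proof of Theorem 1.1(1).* Let $T_1,\dots,T_K$ represent the preconditioners, and put $F_s(c)=c-T_sr(c)$.

If $T_se_1=(1-\gamma)e_1$ for all $s$, then $|c_1|$ never decreases. By Lemma 2.1 every start with $c_1\ne0$ then leads to $\lambda_1$. We exclude this case from now on.

Fix $i$ with $2\le i<n$, and let $\mu_s$ be the eigenvalue in Lemma 2.4 for $T_s$. We claim that

$$\sigma_i\sum_{s=1}^K\mu_s^{-1}<1 .\tag{3.1}$$

For $i=2$, Lemma 2.4(a) bounds the left side by $K/K^*$, and the bound is strict by the exclusion just made. For $i\ge3$, note that (1.5) increases with $\lambda_2$. Replacing $\lambda_2$ by $\lambda_3$ gives $K^*\le\gamma+(1-\gamma)\lambda_3/\lambda_1\le\mu_s$. So the left side is at most $\sigma_i<1$.

Choose $\eta\in\,]0,1[$ with

$$\vartheta:=(1-\eta)^{-u/2}\,\sigma_i\sum_s\mu_s^{-1}<1 ,$$

and take $\epsilon$ from Lemma 2.3. Cover the eigenvectors for $\lambda_i$ by countably many open balls $U\not\ni0$ on which $\|\partial r-D\|\le\epsilon$. Let $P$ be the orthogonal projector onto $V$.

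Fix $U$ and a positive integer $M$. For a word $\mathbf s=(s_1,\dots,s_j)$ put $F_{\mathbf s}=F_{s_j}\circ\dots\circ F_{s_1}$. Let $Z_{\mathbf s}$ be the open set of all $c\in U$ whose $j$ iterates under this word lie in $U$ and for which $|PF_{\mathbf s}(c)|<M\sigma_i^j$. Define the Borel set

$$Z=\bigcap_{j\ge1}\ \bigcup_{|\mathbf s|=j}Z_{\mathbf s}.$$

By Lemma 2.1, every sequence with $\lambda^{(j)}\to\lambda_i$ has an iterate in one of the countably many sets $Z$. There are only countably many words. By Lemma 2.2 it therefore suffices to show that $Z$ is a null set.

Consider a slice $Z_{\mathbf s}\cap(y+V)$ and the map $\phi=PF_{\mathbf s}$ from this slice to $V$. The difference of two distinct points of the slice lies in $\mathcal C$. Each step multiplies it by a matrix $I-T_s\tilde D$, where $\tilde D$ is the mean of $\partial r$ over a segment in $U$. By Lemma 2.3 and (2.3), the final difference $\xi$ satisfies $0<Q(\xi)\le Q(P\xi)$. Hence $\phi$ is injective.

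Let $W_0=(e_1,\dots,e_u)$ and $W=\partial F_{\mathbf s}\,W_0$. Applying Lemmas 2.3 and 2.4(b) in each step gives

$$(\det\partial\phi)^2\det Q[W_0]=\det Q[PW]\ge\det Q[W]\ge(1-\eta)^{uj}\mu_{s_1}^2\cdots\mu_{s_j}^2\det Q[W_0].$$

The image of $\phi$ lies in a $u$-dimensional ball of radius $M\sigma_i^j$. Its volume is at most $C\sigma_i^j$, with $C$ independent of $j$. So the slice has volume at most

$$C\sigma_i^j(1-\eta)^{-uj/2}(\mu_{s_1}\cdots\mu_{s_j})^{-1}.$$

The sum over all words of length $j$ is $C\vartheta^j$, which tends to zero. Every slice of $Z$ is thus null, and Fubini's theorem completes the proof. □

*Proof of Theorem 1.1(2).* Choose $\gamma'\in\,]0,\gamma[$ with $M:=K^*(\gamma')<K$. Let $f_1$ and $f_3$ be the numerator and denominator of (1.5) at $\gamma'$. Fix $l$ with $\nu_l=\lambda_3$. For $s=1,\dots,K$ put

$$a_s=\frac{2s-1}K-1,\qquad T_s=(1-\gamma')I+\frac{\beta f_1a_s}{1-\lambda_2/\lambda_3}\,(e_1e_l^T+e_le_1^T).$$

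These preconditioners are admissible for small $\beta>0$. The set

$$\Omega=\{c;\ |c_1|<\beta|c_l|,\ \lambda(c)<\lambda_2+\beta\}$$

is open and nonempty. By (2.1), $\lambda>\lambda_2$ on $\Omega$ for small $\beta$.

Let $p=c_1/(\beta c_l)$. Uniformly on $\Omega$, a step with $T_s$ gives

$$c_1'=\beta c_l\big(f_1(p-a_s)+O(\beta)\big),\qquad c_l'=\big(f_3+O(\beta)\big)c_l .$$

Select $s$ so that $a_s$ is nearest to $p$. Then $|p'|\le M/K+O(\beta)<1$ for small $\beta$. Since $\lambda'\le\lambda$, the set $\Omega$ is invariant. If also $\lambda_2+\beta<\lambda_3$, then (1.4) gives $\lambda^{(j)}\to\lambda_2$. □

### 3.2. A stopping test as selection rule

Consider the inner iteration $y_0=x$, $y_{m+1}=y_m-B^{-1}(Ay_m-\lambda x)$. Take as $x'$ the first $y_m$ with

$$|Ay_m-\lambda x|\le\tau\,|Ax-\lambda x|.\tag{3.2}$$

**Proposition 3.1.** *Let $A=\operatorname{diag}(\lambda_1,\lambda_2,\lambda_3)$ with $\lambda_1<\lambda_2<\lambda_3<2\lambda_1$. For every small $\gamma>0$ there are an admissible $B$ and a tolerance $\tau\in\,]0,\gamma[$ such that $\lambda^{(j)}\to\lambda_2$ on a nonempty open set. On this set each step uses one or two inner steps.*

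*Proof.* Let $\delta=\gamma/2$ and $I-T=\delta(e_1e_3^T+e_3e_1^T-I)$, a matrix of norm $\gamma$. After $m$ inner steps the iterate is $\lambda\Lambda^{-1}c+(I-T)^mr$. The left side of (3.2) equals $|\Lambda^{1/2}(I-T)^mr|$. Put

$$M=\frac{\lambda_3}{\lambda_1},\qquad a=\frac{\lambda_3}{\lambda_2}-1,\qquad b=\frac{\lambda_2/\lambda_1-1}{1-\lambda_2/\lambda_3},\qquad z_0=\frac1{2(M-1)} .$$

Define $z$ by $c_1/c_3=\delta a(z-z_0)$, and let

$$\Omega=\{c;\ c_3\ne0,\ |z|<1/M,\ \lambda(c)<\lambda_2+\delta^2\}.$$

For small $\delta$, (2.1) gives $\lambda>\lambda_2$ on this nonempty open set. There $r_1/r_3=-\delta ab(z-z_0)+O(\delta^2)$. Moreover $(c,r)=0$ implies $|c_2r_2|\le c_3r_3$, so that $r_2/r_3=O(\delta)$.

One inner step therefore reduces the residual by the factor

$$\delta\sqrt{1+1/M}\,\big(1+\delta ab(z-z_0)+O(\delta^2)\big),$$

and two steps reduce it by a factor $O(\delta^2)$. Take $\tau=\delta\sqrt{1+1/M}\,(1-\delta abz_0)$. Then $m\in\{1,2\}$. If $m=1$, then $z\le O(\delta)$. If $m=2$, then $z\ge-O(\delta)$.

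The ratio $c_1'/c_3'$ equals $Mc_1/c_3+\delta a+O(\delta^2)$ for $m=1$, and $Mc_1/c_3+O(\delta^2)$ for $m=2$. Hence

$$z'=Mz+\tfrac12+O(\delta)\quad(m=1),\qquad z'=Mz-\tfrac12+O(\delta)\quad(m=2).$$

In both cases $|z'|\le\frac12+O(\delta)<1/M$. So $\Omega$ is invariant, and (1.4) applies. □

The factor 2 cannot be increased. If $\lambda_3>2\lambda_1$ and $\gamma$ is small, then $K^*>2$. Theorem 1.1 then covers every rule that chooses between one and two inner steps.

## 4. Inner conjugate gradient steps

In the $c$-basis a step of CG($k$) is

$$c'=c-r+E(r),\qquad E(r)=\psi_r(T)r,\qquad r=r(c).\tag{4.1}$$

Here $\psi_r$ minimizes $|\psi(T)r|$ among the polynomials of degree at most $k$ with $\psi(0)=1$. The step commutes with scaling of $c$. The normal equations are

$$(T^jr,\psi_r(T)r)=0,\qquad j=1,\dots,k.\tag{4.2}$$

We use standard facts on orthogonal polynomials. If $r$ has nonzero components in at least $k$ eigenspaces of $T$, then $\psi_r$ is unique and has $k$ simple real zeros. If there are more than $k$ such components, the zeros lie strictly between the extreme eigenvalues of $T$, and any two are separated by an eigenvalue.

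### 4.1. Condition number at most two

**Lemma 4.1.** *If $k\ge2$ and $\kappa\le2$, then $E$ has a Lipschitz constant $\gamma<1$.*

*Proof.* If $T$ has at most $k$ distinct eigenvalues, then $E=0$. Otherwise let $\mathcal O$ be the set of vectors with nonzero components in all eigenspaces of $T$. On $\mathcal O$ the map $E$ is rational.

Let $\Pi$ be the orthogonal projector onto $\operatorname{span}\{Tr,\dots,T^kr\}$. Differentiating (4.2) in a direction $y$ gives

$$2(T^jr,\psi_r(T)y)+(T^jr,\dot\psi(T)r)=0 .$$

Since $\dot\psi(0)=0$, this means $\dot\psi(T)r=-2\Pi\psi_r(T)y$. Therefore (cf. [2])

$$\partial E(r)=(I-2\Pi)\,\psi_r(T).$$

The first factor is a reflection. For each zero $\theta$ of $\psi_r$ we have $\|I-T/\theta\|\le1$, because $\kappa\le2$. The largest zero exceeds the second smallest distinct eigenvalue $t'$ of $T$. Hence

$$\|\partial E(r)\|\le\gamma:=\max\{\tfrac12,\ \|T\|/t'-1\}<1\qquad(r\in\mathcal O).$$

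The map $E$ is continuous everywhere. It is smooth near vectors with at least $k$ nonzero eigencomponents. At any other $r$ we have $E(r)=0$ and $|E(\tilde r)|\le|\psi_r(T)\tilde r|\to0$ as $\tilde r\to r$. A segment between two points of the dense set $\mathcal O$ leaves $\mathcal O$ in only finitely many points. The Lipschitz bound follows. □

*Proof of Theorem 1.2(1).* If $E=0$, the method is inverse iteration, so assume otherwise. By Lemma 4.1 the solver has quality $\gamma$, and Lemma 2.1 applies.

The vectors $r(c)$ span $\mathbf R^N$, because their span contains the ranges of $D(\lambda_1)$ and $D(\lambda_n)$. Thus $r(c)\in\mathcal O$ outside a proper algebraic set. Lemma 2.2 applies with $T_c=I-\partial E(r(c))$.

Fix $i\ge2$. Choose $\eta>0$ with $(1-\eta)(1+(1-\gamma^2)d)>1$, and take balls $U$ as in Section 3.1. It suffices to show that the Borel set of points whose whole orbit lies in $U$ is null.

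Suppose that two distinct such points differ by a multiple of $e_1$. By Lemma 4.1 the differences of their iterates satisfy

$$\xi^{(j+1)}=(I-T_j\tilde D_j)\xi^{(j)}$$

for some matrices with $\|I-T_j\|\le\gamma$ and $\|\tilde D_j-D\|\le\epsilon$. Lemma 2.3 and (2.3) give $Q(\xi^{(j)})\to\infty$, which is impossible in $U$. So each line parallel to $e_1$ contains at most one point of the set, and Fubini's theorem applies. □

### 4.2. A trapping region

From now on $\lambda_1$ is simple and $T=\operatorname{diag}(t_l)$. With $\psi=\psi_{r(c)}$, step (4.1) reads

$$c_l'=f_l\,c_l,\qquad f_l=\frac\lambda{\nu_l}+\psi(t_l)\Big(1-\frac\lambda{\nu_l}\Big).\tag{4.3}$$

A small component $c_1$ has little influence on $\psi$. If $\psi(t_1)$ is suitably larger than 1, this component is damped, and so it remains small. The next lemma makes this precise.

Let $\theta_1,\dots,\theta_k$ be distinct positive numbers and put $\psi_*(t)=\prod_a(1-t/\theta_a)$. Let $H$ be an index set with $1\in H$ and $2\notin H$, outside of which every $t_l$ is one of the $\theta_a$. Let $G_1,\dots,G_k$ be nonempty index sets, disjoint from $H$, such that $t_l=\theta_a$ and $\lambda_3\le\nu_l\le\nu_+$ on $G_a$. Define

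$$\rho(c)=|c_H|\big/\min_a|c_{G_a}|,$$

with $\rho=\infty$ if the denominator vanishes.

**Lemma 4.2.** *Let $\bar\lambda\in\,]\lambda_2,\lambda_3[$ and assume that*

$$\Big|\frac\lambda{\nu_l}+\psi_*(t_l)\Big(1-\frac\lambda{\nu_l}\Big)\Big|\le\frac\lambda{2\nu_+}\qquad\text{for } l\in H,\ \lambda\in[\lambda_2,\bar\lambda].\tag{4.4}$$

*Then there is an $\eta>0$ such that on the nonempty open set*

$$\Omega=\{c;\ \rho(c)<\eta,\ \lambda(c)<\bar\lambda\}$$

*we have $\lambda(c)>\lambda_2$ and $\rho(c')\le\frac34\rho(c)$. In particular, $\Omega$ is invariant and $\lambda^{(j)}\to\lambda_2$ on $\Omega$. The number $\eta$ depends only on the $\theta_a$ and on upper bounds for $\|T\|$, $\nu_+/\lambda_1$ and $(1-\bar\lambda/\lambda_3)^{-1}$.*

*Proof.* The first assertion follows from (2.1). On $\Omega$ we also have

$$|r_H|\le(\nu_+/\lambda_1)|c_H|,\qquad|r_{G_a}|\ge(1-\bar\lambda/\lambda_3)|c_{G_a}| .$$

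By minimality of $\psi$,

$$|\psi(\theta_a)|\,|r_{G_a}|\le|\psi(T)r|\le|\psi_*(T)r|\le\|\psi_*(T)\|\,|r_H| .\tag{4.5}$$

Thus $\psi(\theta_a)=O(\eta)$. Interpolation at $0,\theta_1,\dots,\theta_k$ gives $\psi-\psi_*=O(\eta)$ on $[0,\|T\|]$.

It follows that $f_l\ge\lambda/\nu_+-O(\eta)$ on each $G_a$, whereas $|f_l|\le\lambda/(2\nu_+)+O(\eta)$ on $H$. This gives the factor $\frac34$ for small $\eta$. All constants depend only on the listed quantities. Invariance and convergence follow from $\lambda'\le\lambda$ and (1.4). □

*Proof of Theorem 1.2(2).* Let $b=\lambda_2/(\lambda_2-\lambda_1)>1$. Choose $w\in\,]0,\gamma]$ with $(1+w)(1+b^{1/k})\le\kappa_0$, and distinct $\theta_a\in[1,1+w]$.

As $k$ is even, $\psi_*$ increases from 0 to infinity beyond its largest zero. Define $t_1$ on this branch by $\psi_*(t_1)=b$. Then $2<t_1\le(1+w)(1+b^{1/k})$.

Split the indices with $\nu_l\ge\lambda_3$ into nonempty sets $G_1,\dots,G_k$, and put $t_l=\theta_a$ on $G_a$. Put $t_l=\theta_1$ where $\nu_l=\lambda_2$. Then $\kappa\le\kappa_0$. The polynomial $(1-t)(1-t/t_1)$ has modulus at most $w$ on the spectrum of $T$. So the solver has quality $\gamma$.

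Take $H=\{1\}$ and $\nu_+=\lambda_n$. The left side of (4.4) equals

$$b\,(\lambda/\lambda_2-1).\tag{4.6}$$

Hence Lemma 4.2 applies if $\bar\lambda$ is close to $\lambda_2$. □

### 4.3. Random starts and random perturbations

*Proof of Theorem 1.3.* Use the preceding construction with $m$ indices in each $G_a$, and take $\bar\lambda=\frac65R$. Since $b\le2$, the quantity (4.6) is at most $\frac25\le\lambda/(2\nu_+)$. So Lemma 4.2 holds with $\eta$ independent of $m$. In the original coordinates, with $\eta'=\eta\sqrt{5R/4}$,

$$\Omega=\{x;\ |x_1|<\eta'|x_{G_a}|\text{ for all }a,\ \ (x,(A-\bar\lambda I)x)<0\}.$$

Let $y$ be the result of an unperturbed step from $\Omega$. By Lemma 4.2 and (1.4) there is a $\beta>0$, independent of $m$, with

$$|y_1|\le\tfrac34\eta'|y_{G_a}|,\qquad(y,(A-\bar\lambda I)y)\le-\beta|y|^2 .$$

These inequalities also hold for $y=0$. Fix $\delta\in\,]0,\frac12[$ with $\frac34\eta'+\delta<\eta'\sqrt{1-2\delta}$ and $\delta^2<\beta R/10$. For a standard Gaussian vector $g$ consider the conditions

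$$|g_1|\le\delta\sqrt m,\qquad|g_{G_a}|^2\ge(1-\delta)m,\qquad|(y_{G_a},g_{G_a})|\le\delta\sqrt m\,|y_{G_a}|,$$

$$(g,(A-\bar\lambda I)g)\le-Rm/10,\qquad|((A-\bar\lambda I)y,g)|\le\delta\sqrt m\,|y| .$$

The quadratic form in $g$ has mean below $-\frac3{20}Rkm$. By the usual Gaussian and chi-square tail bounds, all conditions hold with probability at least $1-Ce^{-N/C}$, uniformly in $y$.

Assume that they hold, and let $z=y+\varepsilon g$ and $S_a^2=|y_{G_a}|^2+\varepsilon^2m$. Then

$$|z_{G_a}|^2\ge(1-2\delta)S_a^2,\qquad|z_1|\le(\tfrac34\eta'+\delta)S_a,$$

$$(z,(A-\bar\lambda I)z)\le-\beta|y|^2+2\delta\varepsilon\sqrt m\,|y|-\varepsilon^2Rm/10 .$$

By the choice of $\delta$, we get $z\in\Omega$ unless $y=0$ and $\varepsilon=0$. The case $y=0$, $\varepsilon=1$ proves (1). Conditioning on the earlier iterates and adding the failure probabilities proves (2). □

### 4.4. The model problem

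For $L_h$ a Gaussian start has many large components, so it must first be led into the trapping region. We use two families of nodes. One governs the first step and almost removes $c_1$. The other keeps $c_1$ small near the second eigenvalue.

*Proof of Theorem 1.4.* We identify indices with the pairs in (1.7), so that 1 stands for $(1,1)$ and 2 for $(1,2)$. We have

$$\tfrac4{\pi^2}(p^2+q^2)\le\nu_{pq}\le p^2+q^2 .$$

Throughout, $h$ is small. In particular $\lambda_1\ge1$, $\lambda_2\ge4$ and $\lambda_3=\nu_{22}\ge7$. No constant depends on $h$.

*Step 1: the preconditioner.* Let $w=1/(3k)$. We need a number $t_1\in\,]2,2+2w[$ and two families $\theta_a$ and $\theta_a^\circ$, each of $k$ distinct numbers in $]1,1+w[$, such that

$$\psi_*(t_1)=\tfrac53,\qquad\psi_\circ(t_1)=1,\qquad\text{where }\psi_\circ(t)=\prod_a(1-t/\theta_a^\circ).$$

By Bernoulli's inequality, $b=1+(5/3)^{1/k}$ lies in $]2,2+2w[$. Choose $\theta>1$ with $t_1:=\theta b<2+2w$. The coinciding nodes $\theta_a=\theta$ and $\theta_a^\circ=t_1/2$ satisfy both equations. To separate them, multiply the $k$ factors at $t_1$ by distinct numbers close to 1 whose product is 1.

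Put

$$\nu_+=(k+2)^2+1,\qquad G_a=\{(a+1,2),(a+2,1)\},\qquad H_\circ=\{(p,q);\ p^2+q^2\ge10\nu_+\}.$$

Let $G=\bigcup_aG_a$ and $H=H_\circ\cup\{1\}$. Note that $\nu_l\ge4\nu_+$ on $H_\circ$. The diagonal entries of $T$ are:

- $t_1$ at $(1,1)$;
- $\theta_a$ on $G_a$;
- $\theta_a^\circ$ at $(p,q)\in H_\circ$ with $p\equiv a\pmod k$;
- $\theta_1$ at all remaining indices.

Then $\kappa<2+2w$. The polynomial $(1-t/t_1)(1-t)^{k-1}$ shows that the solver has quality $w^{k-1}$.

*Step 2: regular steps.* Call a step *regular* if $\lambda\ge\lambda_2$ and $\psi$ has $k$ zeros in $[1,1+w]$. Then $|\psi|\le w^k\le1/(2\nu_+)$ on that interval, and $|\psi(t_1)|\le(1+2w)^k<2$. By (4.3),

$$\Big|\frac{f_l}\lambda-\frac1{\nu_l}\Big|\le\frac1{8\nu_+}\quad(l\ne1),\qquad\frac{|f_1|}\lambda\le3 .\tag{4.7}$$

Let $c_+$ be the part of $c$ with $\nu_l\ge\lambda_3$. Since $\nu_+\ge17$, a regular step multiplies the three quantities

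$$\chi=\frac{|c_1|}{\min_{l\in G}|c_l|},\qquad\frac{|c_{H_\circ}|}{\min_{l\in G}|c_l|},\qquad\frac{|c_+|}{|c_2|}\tag{4.8}$$

by at most $4\nu_+$, $\frac37$ and $\frac45$, respectively.

Take $\bar\lambda=5+1/\nu_+$. Estimate (4.7) for the polynomial $\psi_*$ verifies (4.4) on $H_\circ$. For $l=1$ the left side of (4.4) is $|\frac53-\frac23\lambda/\lambda_1|\le1/(3\nu_+)+o(1)$, so (4.4) holds there as well. Lemma 4.2 provides a trapping region $\Omega$ with $\eta$ independent of $h$.

*Step 3: there is an $\eta_0>0$ such that $\chi\le\eta_0$ implies regularity.* The bound $\lambda>\lambda_2$ follows from (2.1). The two eigenvalues $\nu<\nu'$ belonging to $G_a$ have different limits as $h\to0$, and

$$|1-\lambda/\nu|+|1-\lambda/\nu'|\ge\lambda(1/\nu-1/\nu').$$

Since $|r_1|\le\lambda|c_1|$, it follows that $r_{G_a}\neq0$ and $|r_1|=O(\chi)|r_{G_a}|$ for every $a$.

Let $z$ be a zero of $\psi$, and write $\psi(t)=(t-z)\varphi(t)$. By (4.2), $z$ is the mean of the $t_l$ with weights $t_lr_l^2\varphi(t_l)^2$. As $\deg\varphi=k-1$, interpolation gives $\varphi(t_1)^2\le C\sum_a\varphi(\theta_a)^2$. So the index 1 carries a fraction $O(\chi^2)$ of the total weight. All other $t_l$ lie in a fixed finite subset of $]1,1+w[$. Hence $z\in[1,1+w]$ for small $\chi$.

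*Step 4: the first two iterations.* Limits in this step are in probability as $h\to0$. Initially $c_l=\sqrt{\nu_l}\,g_l$ with independent standard Gaussians $g_l$. The numbers $h^2\nu_l$ lie in $]0,8[$ and have mean 4. Thus $h^2\lambda\to4$ by Chebyshev's inequality, and we may assume $\lambda\ge\nu_l/3$ for all $l$. Moreover,

$$r_l^2/\lambda^2=(1-\nu_l/\lambda)^2g_l^2/\nu_l .$$

The sum of these terms over the fixed finite set of indices outside $H_\circ$ is bounded in probability. The sum over the indices in $H_\circ$ with $p\equiv a\pmod k$ tends to infinity. Indeed, each fixed term tends to $g_{pq}^2/(p^2+q^2)$, and the series of these limits diverges almost surely.

Comparing $\psi$ with $\psi_\circ$ as in (4.5) gives $\psi(\theta_a^\circ)\to0$ for all $a$, and hence $\psi\to\psi_\circ$. So the first step is regular with probability tending to one, and

$$\frac{f_1}\lambda=\frac{1-\psi(t_1)}{\lambda_1}+\frac{\psi(t_1)}\lambda\to0 .$$

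By (4.7), $\chi(c^{(1)})\to0$.

Rescale $c^{(1)}$ by $1/\lambda^{(0)}$. From $|\psi(t_l)|\le2$ and $\lambda\ge\nu_l/3$ we get $|c_l^{(1)}|\le5|g_l|/\sqrt{\nu_l}$. Since $\sum_l\nu_l^{-3}$ is bounded, $|\Lambda^{-1}c^{(1)}|$ is bounded in probability. By (4.7), so is $1/|c_l^{(1)}|$ for $l\in G\cup\{2\}$.

By Step 3 the second step is also regular with probability tending to one. Every step satisfies $|c'|\le|c-r|+|r|\le2\lambda|\Lambda^{-1}c|$. With (4.7) we conclude that $\chi(c^{(2)})\to0$ and that

$$\omega:=|c^{(2)}|\big/\min_{l\in G\cup\{2\}}|c^{(2)}_l|$$

is bounded in probability.

*Step 5: entry into $\Omega$.* The quantity $\rho$ is at most the sum of the first two quantities in (4.8). Also

$$\lambda(c)\le\lambda_2\big(1+|c_+|^2/c_2^2\big).\tag{4.9}$$

Given $L>0$, choose $j_0$ with $(3/7)^{j_0}L<\eta/2$ and $5\big(1+(4/5)^{2j_0}L^2\big)<\bar\lambda$. Suppose that

$$\omega\le L,\qquad\chi(c^{(2)})\le(4\nu_+)^{-j_0}\min\{\eta_0,\eta/2\}.$$

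By Steps 2 and 3, the next $j_0$ steps are regular and end in $\Omega$. Step 4 therefore bounds the limit superior of the probability of never entering $\Omega$ by $\limsup_{h\to0}\operatorname{Prob}(\omega>L)$. This tends to zero as $L\to\infty$. □

### 4.5. An example with a standard preconditioner

**Proposition 4.3.** *Let $A=L_h+10I$ and $B=L_h$. For all small $h$, CG(2) gives $\lambda^{(j)}\to\lambda_2$ on a nonempty open set of initial vectors.*

*Proof.* An eigenvalue $\ell$ of $L_h$ gives $\nu=\ell+10$ and $t=1+10/\ell$. Let $G_1=\{(2,2)\}$ and $G_2=\{(1,3),(3,1)\}$, with corresponding values $\theta_1$ and $\theta_2$ of $t$. As $h\to0$ we have $\theta_1\to\frac94$, $\theta_2\to2$ and $\lambda_2\to15$. The factor (4.3) for $\psi=\psi_*$ and $\lambda=\lambda_2$ then tends, uniformly in $\ell\ge1$, to

$$f(\ell)=1-\tfrac1{18}\Big(1-\frac5\ell\Big)\Big(13-\frac{40}\ell\Big).$$

Its values are

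$$f(2)=\tfrac5{12},\quad f(5)=1,\quad f(8)=\tfrac56,\quad f(10)=\tfrac34,\quad 0<f(\ell)<0.69\ \ (\ell\ge12).$$

Let $G_0=\{(1,2),(2,1)\}$, and let $H$ be the complement of $G_0\cup G_1\cup G_2$. With $c_+$ as above, put

$$\tilde\rho(c)=\frac{|c_H|+|c_+|^2/|c_{G_0}|}{\min\{|c_{G_1}|,|c_{G_2}|\}} .$$

Each set $\{\tilde\rho<\eta\}$ is open and nonempty. We have $|c_+|\le\tilde\rho\,|c_{G_0}|$. For small $\tilde\rho$, (2.1) and the analogue of (4.9) therefore give $\lambda_2<\lambda\le\lambda_2(1+\tilde\rho^2)$.

From $(c,r)=0$ we get $|r_{G_0}|\,|c_{G_0}|\le|c_+|^2$. Thus the part of $r$ outside $G_1\cup G_2$ has norm $O(\tilde\rho)|r_{G_a}|$ for $a=1,2$. As in (4.5), $\psi=\psi_*+O(\tilde\rho)$.

Since $(5/6)^2<0.7$, for small $h$ and $\tilde\rho$ a step multiplies the numerator of $\tilde\rho$ by at most $0.72$ and its denominator by at least $0.74$. Hence $\tilde\rho\to0$, and so $\lambda^{(j)}\to\lambda_2$. □

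## 5. Conclusion

The ball (1.3) determines the worst decrease of the Rayleigh quotient. It does not determine which eigenvalue a random start reaches, however small $\gamma>0$ is.

For a simple smallest eigenvalue and arbitrary switching among $K$ admissible preconditioners, almost sure convergence to $\lambda_1$ is guaranteed exactly when $K\le K^*$. For a fixed even number of inner conjugate gradient steps, 2 is the largest bound on $\kappa$ that guarantees it for all matrices. Beyond that bound, misconvergence can have probability close to one.

The sharp bound for odd $k$ is not determined here, and the examples do not cover methods with an additional Rayleigh–Ritz step. Theorem 1.3(2) concerns a Gaussian model of perturbations and is not a floating-point analysis.

## References

[1] F. Alimisis, D. Kressner, N. Shao, and B. Vandereycken. A preconditioned inverse iteration with an improved convergence guarantee. arXiv:2412.14665, 2024.

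[2] S. Gratton, D. Titley-Peloquin, Ph. Toint, and J. Tshimanga Ilunga. Differentiating the method of conjugate gradients. *SIAM J. Matrix Anal. Appl.*, 35:110–126, 2014.

[3] A.V. Knyazev and K. Neymeyr. A geometric theory for preconditioned inverse iteration. III: A short and sharp convergence estimate for generalized eigenvalue problems. *Linear Algebra Appl.*, 358:95–114, 2003.

[4] A.V. Knyazev and K. Neymeyr. Gradient flow approach to geometric convergence analysis of preconditioned eigensolvers. *SIAM J. Matrix Anal. Appl.*, 31:621–628, 2009.

[5] J.D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M.I. Jordan, and B. Recht. First-order methods almost always avoid strict saddle points. *Math. Program.*, 176:311–337, 2019.

[6] A.-A. Muşat and N. Boumal. Gradient descent avoids strict saddles with a simple line-search method too. arXiv:2507.13804, 2025.

[7] A.-A. Muşat and N. Boumal. A non-autonomous center-stable set theorem for saddle avoidance in optimization. arXiv:2603.02782, 2026.

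[8] G.N. Nair and R.J. Evans. Exponential stabilisability of finite-dimensional linear systems with limited data rates. *Automatica*, 39:585–593, 2003.

[9] K. Neymeyr. A geometric theory for preconditioned inverse iteration. I: Extrema of the Rayleigh quotient. *Linear Algebra Appl.*, 322:61–85, 2001.

[10] K. Neymeyr. A geometric theory for preconditioned inverse iteration. II: Convergence estimates. *Linear Algebra Appl.*, 322:87–104, 2001.
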